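# Strong Convergence Theorems for Viscosity Iterative Algorithms with Long Steps for Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the viscosity algorithm for consistent split common fixed point problems with averaged mappings in Hilbert spaces. We show that its stepsizes may exceed the classical upper bound infinitely often and by any fixed factor. For stepsizes arranged in suitable blocks of bounded length, strong convergence and bounded perturbation resilience hold under the usual conditions on the viscosity parameters and the errors. After $K$ equal ordinary steps, one may take a step of order $K^{1/4}$. The order rises to $K^{1/2}$ if the first mapping is a projection, and to $K$ for the split feasibility problem with ordinary steps at most half the classical bound. All three exponents are sharp. In the second case we find the exact condition for periodic schedules with one long step per period. For the split feasibility problem, the mean stepsize can be arbitrarily large. For that problem we also give an unperturbed, strongly convergent version with unbounded steps whose best squared residual is $o(n^{-\log_2(1+\sqrt2)})$, a rate that bounded stepsizes cannot guarantee.

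**Keywords:** strong convergence; viscosity iterative algorithm; split common fixed point problem; averaged mapping; long steps; bounded perturbation resilience

**MSC:** 47H05; 47H09; 47J25; 90C25

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and put $L=\|A^*A\|$. Given $U:H_1\to H_1$ and $T:H_2\to H_2$, the *split common fixed point problem* (SCFPP) asks for a point of

$$S=\{x\in Fix(U): Ax\in Fix(T)\}.\tag{1}$$

When $U=P_C$ and $T=P_Q$ are projections onto nonempty closed convex sets, this is the *split feasibility problem* (SFP).

The SFP was introduced in 1994 by Censor and Elfving [1], and in 2002 Byrne [2] solved it by the CQ algorithm. Censor and Segal [3] extended that algorithm to the SCFPP, and Kraikaew and Saejung [4] gave a strongly convergent version. In 2018, Duan, Zheng and Zhao [5] applied Moudafi's viscosity method [6] and studied

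$$x_{n+1}=\alpha_nh(x_n+e_n)+(1-\alpha_n)U\big(x_n-\tau_nA^*(I-T)Ax_n+e_n\big).\tag{2}$$

Here $U$ is $\gamma_1$-averaged, $T$ is $\gamma_2$-averaged, $h$ is a $\rho$-contraction and $S\ne\emptyset$. Their main theorem gives strong convergence to the unique $x^*\in S$ with

$$\langle h(x^*)-x^*,p-x^*\rangle\le0,\quad\forall p\in S.\tag{3}$$

In terms of the *normalized stepsizes* $t_n=\gamma_2L\tau_n$, their conditions are:

- (i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (ii) $0<\liminf_n t_n\le\limsup_n t_n<1$;
- (iii) $\sum_n\|e_n\|<\infty$.

The bound $1$ in (ii) cannot be raised for constant stepsizes. Sulaver [7] recently determined how fast the stepsizes of such schemes may tend to zero, but keeps an upper bound of the same kind. Self-adaptive rules such as [8] can produce larger steps. They compute the step from the current iterate, so that each split step still moves no farther from the solutions.

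On the other hand, it is known in convex minimization that prescribed long steps can help although they are individually unstable. This goes back to Young [9] for quadratic functions. For smooth convex functions it was developed by Grimmer [10] and by Altschuler and Parrilo [11], who introduced the silver stepsizes. Zhang and Jiang [12] and Grimmer, Shu and Wang [13] gave rules for joining schedules. Bok and Altschuler [14] proved the function value rate $O(n^{-\log_2(1+\sqrt2)})$ for the projected and proximal gradient methods. These results rely on an objective function, which the general SCFPP does not have. We know of no convergence theorem for (2) with prescribed stepsizes satisfying $\limsup_n t_n>1$.

In this paper, we prove such a theorem, leaving (i) and (iii) unchanged. Theorems 1 and 2 contain the two theorems of [5]. For the periodic schedule consisting of $K$ steps $t_n=1/2$ followed by one step $t_n=\ell$, our results are as follows. The constant $c>0$ depends only on $\gamma_1$.

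| Class of problems | Convergence is guaranteed if | Divergence can occur if |
|---|---|---|
| $U$ and $T$ averaged | $\ell(\ell-1)\le c\sqrt K$ | $\ell\ge4K^{1/4}$ (with $\gamma_1=2/3$) |
| $U=P_C$, $T$ averaged | $\ell(\ell-1)\le K/4$ | $\ell(\ell-1)>K/4$ |
| $U=P_C$, $T=P_Q$ | $\ell\le K/2$ | $\ell\ge2(K+1)$ |

For the SFP we also treat nested schedules with arbitrarily large mean stepsize, and an accelerated unperturbed version with unbounded steps (Theorem 4). The recursive form of these schedules and the exponent $\log_2(1+\sqrt2)$ come from [11–14]. What we add in this part is a short proof that our schedules control the distance to every solution at every intermediate step of the projected iteration. This is what yields strong convergence.

## 2. Preliminaries

We assume throughout that $S\neq\emptyset$, $\gamma_1,\gamma_2\in(0,1)$, $\rho\in[0,1)$ and $\alpha_n\in[0,1)$. A mapping $F$ is *$\gamma$-averaged* if $F=(1-\gamma)I+\gamma N$ with $N$ nonexpansive. Equivalently [15],

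$$\|Fx-Fy\|^2\le\|x-y\|^2-\tfrac{1-\gamma}{\gamma}\|(I-F)x-(I-F)y\|^2,\quad\forall x,y.\tag{4}$$

For projections and other firmly nonexpansive mappings we always take $\gamma=1/2$.

**Lemma 1** ([15])**.** *If $F$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Fx_n\to0$, then $x\in Fix(F)$.*

**Lemma 2** ([16])**.** *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\theta_n+\varepsilon_n$, where $\lambda_n\in[0,1]$, $\sum_n\lambda_n=\infty$, $\limsup_n\theta_n\le0$, $\varepsilon_n\geq0$ and $\sum_n\varepsilon_n<\infty$. Then $s_n\to0$.*

Put $\kappa=(1-\gamma_1)/\gamma_1$. For $t\ge0$, define

$$B=\frac{A^*(I-T)A}{\gamma_2L},\qquad V_t=U(I-tB),\qquad u_t=(I-U)(I-tB),$$

$$q(x)=\frac{\|(I-T)Ax\|}{\gamma_2\sqrt L},\qquad R(x)=q(x)+\|x-Ux\|,$$

$$\phi_t(x)=t\,q(x)^2-t^2\|Bx\|^2+\kappa\|u_t(x)\|^2.$$

Applying (4) to $T$ gives, for $p\in S$,

$$2\langle Bx-By,x-y\rangle\ge\|Bx-By\|^2,\qquad\|Bx\|^2\le q(x)^2\le2\langle Bx,x-p\rangle.\tag{5}$$

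Expanding squares and applying (4) to $U$, we obtain for every $t\ge0$

$$\|V_tx-V_ty\|^2\le\|x-y\|^2-t(1-t)\|Bx-By\|^2,\tag{6}$$

$$\|V_tx-p\|^2\le\|x-p\|^2-\phi_t(x),\tag{7}$$

$$\phi_t(x)\ge t(1-t)\|Bx\|^2+\kappa\|u_t(x)\|^2.\tag{8}$$

The mapping $V_t$ is $(1+2t)$-Lipschitz, and $x-V_tx=tBx+u_t(x)$. The function $R$ is $4$-Lipschitz and vanishes exactly on $S$. Moreover,

$$\big|\,\|u_t(x)\|-\|x-Ux\|\,\big|\le2t\|Bx\|.\tag{9}$$

Fix $0<a\le1/2\le b<1$. By (5) and (9), there is $c_0>0$ such that

$$\phi_s(x)\ge s(1-s)q(x)^2+\kappa\|u_s(x)\|^2\ge c_0R(x)^2,\quad\forall s\in[a,b].\tag{10}$$

**Definition 1.** A *block* is a finite sequence $(t_0,\dots,t_{N-1})$ of nonnegative numbers. An *orbit* of the block is a sequence $y_{i+1}=V_{t_i}y_i$ with arbitrary $y_0\in H_1$. We write $g_i=By_i$, $u_i=u_{t_i}(y_i)$ and $\Phi=\sum_{i<N}\phi_{t_i}(y_i)$. For $\delta>0$, the block is *$\delta$-stable* if every orbit satisfies $\Phi\ge0$ and

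$$\delta R(y_0)^4\le\|y_0-p\|^2\big(\|y_0-p\|^2-\|y_N-p\|^2\big),\quad\forall p\in S.\tag{11}$$

Since $R(y_0)\le4\|y_0-p\|$, (7) shows that a block is $\delta$-stable whenever $\Phi\ge16\delta R(y_0)^2$ for all orbits.

Put $\lambda=1+\sqrt2$, so that $\lambda^2=1+2\lambda$, and define

$$\pi_0=(\tfrac12),\qquad\pi_{k+1}=(\pi_k,\ \tfrac12\lambda^{k-1},\ \pi_k).$$

The block $\pi_k$ has length $2^{k+1}-1$ and sum $\lambda^k/2$.

**Definition 2.** A block is *admissible* if it has one of the following types.

- **(A)** It consists of $K\ge1$ equal steps $s\in[a,b]$, possibly followed by one step $\ell\ge0$ with
$$\ell(\ell-1)\le c\sqrt K,\qquad c=\tfrac16a(1-b)^2(1-\gamma_1).$$
- **(B)** It consists of $K\geq1$ steps $s_0,\dots,s_{K-1}\in[a,b]$ followed by one step $\ell\ge0$ with
$$\ell(\ell-1)\le\sum_{i<K}s_i(1-s_i).$$
This type is allowed when $U=P_C$, and also when $K=1$ and $U$ is firmly nonexpansive.
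- **(C)** It consists of a block $\pi$, possibly followed by one step not exceeding the sum of $\pi$. Here $\pi$ is either some $\pi_k$ or a nonempty block with entries in $[a,1/2]$. This type is allowed for the SFP.

We now show that admissible blocks are stable.

**Lemma 3.** *Blocks of type (A) are $\delta$-stable, with $\delta$ depending only on $a,b,\gamma_1$.*

**Proof.** Put $\beta=s(1-s)$, $\Gamma=s/(1-s)+1/\kappa$ and $D=\sum_{k<K}\phi_s(y_k)$. By (10), $D\ge c_0R(y_0)^2$, which settles the case without the last step.

Let $v_k=y_k-V_sy_k$. For $k<K$ we have $v_k=sg_k+u_k$, so (8) and the Cauchy–Schwarz inequality give

$$\beta\sum_{k<K}\|g_k\|^2\le D,\qquad\sum_{k<K}\|v_k\|^2\le\Gamma D.$$

By (6),

$$\|v_{k+1}\|^2\le\|v_k\|^2-\beta\|g_{k+1}-g_k\|^2,\quad0\le k<K.$$

Let $m=\lfloor\sqrt K\rfloor$. Then $\sqrt K/2\le m\le\sqrt K$ and $K-m+1\ge3K/4$. As $\|v_k\|$ is nonincreasing,

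$$\beta\sum_{i=K-m}^{K-1}\|g_{i+1}-g_i\|^2\le\|v_{K-m}\|^2\le\frac{4\Gamma D}{3K}.$$

Some $k\in\{K-m,\dots,K-1\}$ satisfies $\beta\|g_k\|^2\le D/m$. Hence

$$\beta\|g_K\|^2\le2\beta\|g_k\|^2+2\beta\|g_K-g_k\|^2\le\frac{2D}m+\frac{8m\Gamma D}{3K}\le\frac{(4+3\Gamma)D}{\sqrt K}.$$

With $M_0=6/((1-b)(1-\gamma_1))$, we have $4+3\Gamma\le M_0-2$ and $c\le\beta/M_0$. Therefore, by (8),

$$\Phi\ge D-c\sqrt K\|g_K\|^2\ge\frac{2D}{M_0}\ge\frac{2c_0}{M_0}R(y_0)^2.\qquad\square$$

When $U=P_C$, we use the tangent residual (see [17])

$$\sigma(x)=\operatorname{dist}\big(0,Bx+N_C(x)\big)\le\|Bx\|,\quad x\in C,$$

where $N_C(x)$ is the normal cone to $C$ at $x$.

**Lemma 4.** *Let $U=P_C$, $t\ge0$ and $z=V_tx$.*

1. *If $x\in C$, then $\|u_t(x)\|^2-t^2\|Bx\|^2\ge-t^2\sigma(x)^2$.*
2. *For every $x\in H_1$, $t\sigma(z)\le\|x-z-t(Bx-Bz)\|$.*
3. *If $x\in C$ and $0<t\le1$, then $\sigma(z)\le\sigma(x)$.*

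**Proof.** For $x\in C$ and $\nu\in N_C(x)$, we have $\langle\nu,z-x\rangle\le0$. Thus

$$\|u_t(x)\|^2-t^2\|Bx\|^2=\|z-x\|^2+2t\langle Bx,z-x\rangle\ge\|z-x\|^2+2t\langle Bx+\nu,z-x\rangle\ge-t^2\|Bx+\nu\|^2,$$

which proves 1. Assertion 2 follows from $x-tBx-z\in N_C(z)$.

For 3, the mapping $I-tB$ is nonexpansive by (5), so 2 gives $t\sigma(z)\le\|x-z\|$. Since $x=P_C(x+t\nu)$, we also have $\|x-z\|\le t\|Bx+\nu\|$ for every $\nu\in N_C(x)$. $\square$

**Lemma 5.** *Blocks of type (B) are $\delta$-stable, with $\delta$ depending only on $a,b$.*

**Proof.** Here $\kappa=1$. For $i<K$, put $w_i=g_i-g_{i+1}$ and $\zeta_i=(1-s_i)w_i-u_i$. By (5), $2\langle w_i,s_ig_i+u_i\rangle\ge\|w_i\|^2$, that is,

$$s_i\big(\|g_i\|^2-\|g_{i+1}\|^2\big)\ge(1-s_i)\|w_i\|^2-2\langle w_i,u_i\rangle.$$

Multiplying by $1-s_i$ and adding $\|u_i\|^2$ yields

$$s_i(1-s_i)\|g_i\|^2+\|u_i\|^2\ge s_i(1-s_i)\|g_{i+1}\|^2+\|\zeta_i\|^2.\tag{12}$$

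If $U=P_C$, Lemma 4 gives $\|g_{i+1}\|\ge\sigma(y_{i+1})\ge\sigma(y_K)$ and $\phi_\ell(y_K)\ge\ell(1-\ell)\sigma(y_K)^2$. If $K=1$, we use $\|g_1\|$ in place of $\sigma(y_K)$ and apply (8) to the last step. In both cases (8), (12) and the condition on $\ell$ give $\Phi\ge\|\zeta_0\|^2\ge0$.

To prove (11), write $s,w,\zeta$ for $s_0,w_0,\zeta_0$, and put

$$d=\|y_0-p\|,\qquad\Delta=d^2-\|y_N-p\|^2,\qquad\chi=\langle g_0,y_0-p\rangle-\tfrac12\|g_0\|^2\ge0.$$

By (4), the first step decreases the squared distance to $p$ by at least $s(1-s)\|g_0\|^2+\|u_0\|^2+2s\chi$. The preceding argument therefore gives

$$\|\zeta\|^2+2s\chi\le\Delta\le d\sqrt\Delta.\tag{13}$$

We have $\langle u_0,y_1-p\rangle\ge0$ by firm nonexpansiveness, and $\langle g_1,y_1-p\rangle\ge\frac12\|g_1\|^2$ by (5). Using $y_1=y_0-sg_0-u_0$ and $u_0=(1-s)w-\zeta$, we obtain

$$\begin{aligned}\frac{\langle\zeta,y_1-p\rangle}{1-s}&\le\langle g_0,y_1-p\rangle-\tfrac12\|g_1\|^2\\&=\chi-s\|g_0\|^2+s\langle g_0,w\rangle-\tfrac12\|w\|^2+\langle g_0,\zeta\rangle\\&\le\chi-\tfrac s2\|g_0\|^2-\tfrac{1-s}2\|w\|^2+\langle g_0,\zeta\rangle.\end{aligned}$$

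Since $\|y_1-p\|\le d$ and $\|g_0\|\le2d$, this and (13) bound $\|g_0\|^2+\|w\|^2$ by a constant times $d\sqrt\Delta$. The same is then true of $\|u_0\|^2\le2\|w\|^2+2\|\zeta\|^2$ and of $q(y_0)^2\le\|g_0\|^2+2\chi$. By (9), it is true of $R(y_0)^2$. Squaring gives (11). $\square$

For the SFP, $B=\nabla f$, where $f(x)=\operatorname{dist}(Ax,Q)^2/L=q(x)^2/4$ is convex with a $2$-Lipschitz gradient. Put

$$\psi_t(x)=\phi_t(x)-2tf(x)=2tf(x)+2t\langle Bx,V_tx-x\rangle+\|V_tx-x\|^2.$$

This is a multiple of the forward–backward envelope [18]. By (4) for $P_C$, the convexity of $f$ and Lemma 4,

$$\|x-y\|^2-\|V_tx-y\|^2\ge\psi_t(x)-2tf(y),\quad x\in H_1,\ y\in C,\tag{14}$$

$$\psi_t(x)\ge2tf(x)-t^2\sigma(x)^2,\quad x\in C.\tag{15}$$

The next lemma is a projected counterpart of the joining rules in [12,13].

**Lemma 6.** *Consider the SFP. Let $\pi$ be some $\pi_k$ or a nonempty block with entries in $(0,1/2]$, and let $\Sigma$ be its sum. Every orbit of $\pi$ satisfies*

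$$\sum_{i<N}\psi_{t_i}(y_i)\ge2\Sigma f(y_N)+\Sigma^2\sigma(y_N)^2.\tag{16}$$

*Moreover, every orbit of $\pi_k$ satisfies $\|y_i-p\|\le\|y_0-p\|$ for all $i\le N$ and $p\in S$.*

**Proof.** First take one step $t\in(0,1/2]$, and put $z=V_tx$ and $w=Bx-Bz$. The standard inequality $f(x)\ge f(z)+\langle Bz,x-z\rangle+\frac14\|w\|^2$ (see [15]) gives

$$\psi_t(x)\ge2tf(z)+\|x-z-tw\|^2+t(\tfrac12-t)\|w\|^2.$$

By Lemma 4(2), this proves (16) for $N=1$.

Now let $\pi',\pi''$ satisfy (16), with sums $\Sigma',\Sigma''$, and consider $(\pi',\mu,\pi'')$ with $\mu\geq0$. Let $x\in C$ be the point reached after $\pi'$, and let $z\in C$ be the last point. Put

$$\Delta=f(x)-f(z),\qquad E=\Sigma''^2\sigma(z)^2-\mu^2\sigma(x)^2.$$

Sum (14) over $(\mu,\pi'')$ and use (15) and (16). For every $y\in C$,

$$\|x-y\|^2-\|z-y\|^2\ge2\mu\big(f(x)-f(y)\big)+2\Sigma''\big(f(z)-f(y)\big)+E.$$

Adding the cases $y=x$ and $y=z$ gives

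$$(\Sigma''-\mu)\Delta\ge E.\tag{17}$$

With $\Sigma=\Sigma'+\mu+\Sigma''$, the left side of (16) for the whole block is at least

$$2\Sigma f(z)+2(\Sigma'+\mu)\Delta+\Sigma'^2\sigma(x)^2+E.\tag{18}$$

Suppose that $\mu=0$ and $\pi''$ is one step in $(0,1/2]$. The zero step does not move $x$ and contributes nothing to the sum. We have $\Delta\ge\Sigma''\sigma(z)^2$ by (17) and $\sigma(x)\ge\sigma(z)$ by Lemma 4(3). So (18) gives (16), and induction covers all blocks with entries in $(0,1/2]$.

Suppose that $\pi'=\pi''=\pi_k$ and $\mu=\Sigma'/\lambda$. Then $\Sigma=\lambda\Sigma'$ and $(\Sigma'+\mu)/(\Sigma'-\mu)=\lambda$. By (17), the expression (18) is at least

$$2\Sigma f(z)+\Sigma'^2\sigma(x)^2+\lambda^2E=2\Sigma f(z)+\Sigma^2\sigma(z)^2.$$

This proves (16) for $\pi_{k+1}$.

Finally, (14)–(16) with $y=p$ give the distance bound for $\pi_0$. At the middle step of $\pi_{k+1}$ they give

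$$\|V_\mu x-p\|^2\le\|y_0-p\|^2-(\Sigma'^2-\mu^2)\sigma(x)^2\le\|y_0-p\|^2.$$

Applying the induction hypothesis to each half completes the proof. $\square$

**Lemma 7.** *Blocks of type (C) with entries at most $\bar t$ are $\delta$-stable, with $\delta$ depending only on $a,\bar t$.*

**Proof.** By (15) and (16), $\sum_i\psi_{t_i}(y_i)\ge0$, whether or not the last step is present. Hence $\Phi\ge2\sum_it_if(y_i)\ge\frac a2q(y_0)^2$. Also $\phi_{t_i}(y_i)\ge\|u_i\|^2-4t_i^2f(y_i)$, so

$$\|u_0\|^2\le\Phi+4\bar t\sum_it_if(y_i)\le(1+2\bar t)\Phi.$$

By (9), $R(y_0)^2$ is at most a constant times $\Phi$. $\square$

## 3. The Main Results

**Theorem 1.** *Let $U$ and $T$ be $\gamma_1$- and $\gamma_2$-averaged, let $S\ne\emptyset$, and let $h$ be a $\rho$-contraction. For any $x_0\in H_1$, define $\{x_n\}$ by (2). Assume (i), (iii) and the following condition:*

*(ii′) from some index on, $\{t_n\}=\{\gamma_2L\tau_n\}$ is a concatenation of admissible blocks of bounded length, with the same $a,b$ for all blocks.*

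*Then $\{x_n\}$ converges strongly to the solution $x^*\in S$ of (3).*

Condition (ii) is the case of (ii′) in which every block is a single step of type (A). Since the bound on the lengths is arbitrary, $\limsup_nt_n$ can exceed any given number, for every pair of averaged mappings.

**Proof.** Discard the initial indices. Bounded block lengths imply $t_n\le\bar t$ for some $\bar t$. By Lemmas 3, 5 and 7, all blocks are $\delta$-stable with a common $\delta$. Write (2) as

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)V_{t_n}x_n+\tilde e_n,\qquad\sum_n\|\tilde e_n\|<\infty,\tag{19}$$

where $\|\tilde e_n\|\le\|e_n\|$. Only (19) is used below.

Let $I_j=\{n_j,\dots,n_{j+1}-1\}$ be the indices of the $j$th block. Put

$$X_j=x_{n_j},\quad d_j=\|X_j-x^*\|,\quad m_j=1+d_j,\quad R_j=R(X_j),\quad v=h(x^*)-x^*,$$

$$\bar\alpha_j=\sum_{n\in I_j}\alpha_n,\qquad\bar e_j=\sum_{n\in I_j}\|\tilde e_n\|,\qquad\omega_j=\bar\alpha_j+\bar e_j.$$

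Then $\omega_j\to0$. The letter $M$ denotes constants independent of $j$.

**Step 1.** We compare the iteration with an exact orbit. By (19),

$$\|x_{n+1}-x^*\|\le(1+2\bar t)\|x_n-x^*\|+\alpha_n\|v\|+\|\tilde e_n\|.$$

As the block lengths are bounded,

$$\|x_n-x^*\|\le M(d_j+\omega_j),\quad n\in I_j.\tag{20}$$

Consequently the vectors

$$w_n=x_{n+1}-V_{t_n}x_n=\alpha_n\big(h(x_n)-V_{t_n}x_n\big)+\tilde e_n$$

satisfy $\sum_{n\in I_j}\|w_n\|\le M\omega_jm_j$.

Let $\{\hat x_n\}$ be the orbit of the $j$th block starting at $X_j$. The mappings $V_{t_n}$ and $R$ are uniformly Lipschitz, and $\|x-V_{t_n}x\|\le MR(x)$. Hence, for $n_j\le n\le n_{j+1}$,

$$\|x_n-\hat x_n\|\le M\omega_jm_j,\qquad\|\hat x_n-X_j\|+R(\hat x_n)\le MR_j.\tag{21}$$

Put $E_j=\omega_jm_j(R_j+\omega_jm_j)$. The function $\phi_{t_n}$ is a combination, with bounded coefficients, of the squares of three uniformly Lipschitz functions, each bounded by $MR$. Thus (21) and stability give

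$$\sum_{n\in I_j}\phi_{t_n}(x_n)\ge\sum_{n\in I_j}\phi_{t_n}(\hat x_n)-ME_j\ge-ME_j.\tag{22}$$

**Step 2.** We derive two estimates for $d_{j+1}$. By (7),

$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-\phi_{t_n}(x_n)+2\langle w_n,V_{t_n}x_n-x^*\rangle+\|w_n\|^2.$$

Sum over $I_j$ and use (22). By (21), replacing $x_n$ and $V_{t_n}x_n$ by $X_j$ in the inner products, including inside $w_n$, costs at most $ME_j$. Since

$$\langle h(X_j)-X_j,X_j-x^*\rangle\le-(1-\rho)d_j^2+\langle v,X_j-x^*\rangle,$$

we obtain

$$d_{j+1}^2\le\big(1-2(1-\rho)\bar\alpha_j\big)d_j^2+2\bar\alpha_j\langle v,X_j-x^*\rangle+2\bar e_jd_j+ME_j.\tag{23}$$

On the other hand, (11) and (21) give

$$d_{j+1}^2\le\|\hat x_{n_{j+1}}-x^*\|^2+M\omega_jm_j^2\le d_j^2-\delta R_j^4/m_j^2+M\omega_jm_j^2.\tag{24}$$

**Step 3.** We combine the estimates by a case distinction, in the spirit of Maingé [19]. Let $j$ be large.

If $R_j>\omega_j^{1/8}m_j$, then (24) gives

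$$d_{j+1}^2\le d_j^2-(\delta\omega_j^{1/2}-M\omega_j)m_j^2\le(1-\bar\alpha_j)d_j^2.$$

In this case put $\theta_j=0$.

Otherwise $E_j\le4\omega_j^{1/8}(\bar\alpha_j+\bar e_j)(1+d_j^2)$. In this case use (23) and put $\theta_j=2\langle v,X_j-x^*\rangle+M\omega_j^{1/8}$.

In both cases,

$$d_{j+1}^2\le\big(1-(1-\rho)\bar\alpha_j\big)d_j^2+\bar\alpha_j\theta_j+M\bar e_j(1+d_j^2).\tag{25}$$

**Step 4.** We prove convergence. Since $\theta_j\le\frac{1-\rho}2d_j^2+M$, there is a constant $M'$ such that $D_j=1+\max\{d_j^2,M'\}$ satisfies $D_{j+1}\le(1+M\bar e_j)D_j$ for large $j$. So $\{d_j\}$ is bounded.

Along the indices of the second case, if there are infinitely many, we now have $R_j\to0$. By Lemma 1, the weak cluster points of the corresponding $X_j$ lie in $S$. Hence (3) gives $\limsup_j\theta_j\le0$. Lemma 2 applied to (25) yields $d_j\to0$, and (20) yields $x_n\to x^*$. $\square$

Next, we perturb the iterates themselves:

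$$\begin{cases}y_n=x_n+\beta_n\nu_n,\\x_{n+1}=\alpha_nh(y_n+e_n)+(1-\alpha_n)U\big(y_n-\tau_nA^*(I-T)Ay_n+e_n\big).\end{cases}\tag{26}$$

**Theorem 2.** *Under the assumptions of Theorem 1, let $\beta_n\ge0$ be summable and let $\{\nu_n\}$ be bounded. Then the sequence $\{x_n\}$ defined by (26) converges strongly to $x^*$.*

**Proof.** From some index on, (26) has the form (19) with $\|\tilde e_n\|\le(1+2\bar t)\beta_n\|\nu_n\|+\|e_n\|$. The proof of Theorem 1 applies. $\square$

We turn to sharpness. We say that a schedule *fails* for a class of problems if the class contains a finite-dimensional problem and a starting point for which (2), with $h=0$ and $e_n=0$, is unbounded for every $\{\alpha_n\}$ satisfying (i).

**Theorem 3.** *Let $\{t_n\}$ be periodic, with period $(s_0,\dots,s_{K-1},\ell)$, where $K\geq1$, $s_i\in(0,1)$ and $\ell\ge0$.*

1. *The conclusion of Theorem 1 holds for all problems with $U=P_C$ and averaged $T$, and all data satisfying (i) and (iii), if and only if*
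$$\sum_{i<K}s_i(1-s_i)+\ell(1-\ell)\ge0.\tag{27}$$
*If $K=1$, the same equivalence holds for the class of firmly nonexpansive $U$.*
2. *If all $s_i=1/2$ and $\ell\ge4K^{1/4}$, the schedule fails for the class with $\gamma_1=2/3$ and $\gamma_2=1/2$.*
3. *If all $s_i=1/2$ and $\ell\ge2(K+1)$, the schedule fails for the SFP.*

**Proof.** Under (27), the period is a block of type (B), so Theorem 1 applies. The negative assertions are proved in Examples 1–3 below. $\square$

For alternating steps $(s,\ell)$ with $s\in(0,1)$, condition (27) reads $(s-\frac12)^2+(\ell-\frac12)^2\le\frac12$. This is the closed disk circumscribed about the square allowed by (ii).

Example 1 also shows that a periodic schedule valid for all averaged mappings has mean at most $1$. The SFP is different: Theorem 1 allows the period $\pi_k$, whose mean $\lambda^k/(2^{k+2}-2)$ tends to infinity with $k$. Letting the blocks grow gives acceleration.

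**Theorem 4.** *Consider a consistent SFP and a $\rho$-contraction $h$. Let*

$$\{t_n\}=(\pi_0,0,\pi_1,0,\pi_2,0,\dots),$$

*and let $k_j=2^{j+2}-3$, $j\ge0$, be the indices of the zero steps. Suppose that $\{\alpha_n\}$ satisfies (i) and vanishes outside $\{k_j\}$. Then the whole sequence (2), with $e_n=0$, converges strongly to $x^*$. Moreover, $x_{k_j}\in C$ and*

$$\operatorname{dist}(Ax_{k_j},Q)^2=o\big(k_j^{-\log_2(1+\sqrt2)}\big).$$

*In particular, $\min\{\operatorname{dist}(Ax_i,Q)^2:i\le n,\ x_i\in C\}=o(n^{-\log_2(1+\sqrt2)})$, where $\log_2(1+\sqrt2)\approx1.27$.*

**Proof.** Let $X_j$ be the iterate at the start of $\pi_j$, and put $z_j=x_{k_j}\in C$, $\bar\alpha_j=\alpha_{k_j}$, $d_j=\|X_j-x^*\|$ and $v=h(x^*)-x^*$. The iterates from $X_j$ to $z_j$ form an orbit of $\pi_j$. By Lemma 6 and (14), they all lie within distance $d_j$ of $x^*$, and

$$\lambda^jf(z_j)\le d_j^2.\tag{28}$$

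Since $X_{j+1}=\bar\alpha_jh(z_j)+(1-\bar\alpha_j)z_j$, we have

$$d_{j+1}\le\big(1-(1-\rho)\bar\alpha_j\big)d_j+\bar\alpha_j\|v\|.$$

So $\{d_j\}$ is bounded and $X_{j+1}-z_j\to0$. By (28), $R(z_j)\to0$. Lemma 1 and (3) then give $\limsup_j\langle v,X_{j+1}-x^*\rangle\le0$.

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, with $y=\bar\alpha_jv$, gives

$$d_{j+1}^2\le\big(1-(1-\rho)\bar\alpha_j\big)d_j^2+2\bar\alpha_j\langle v,X_{j+1}-x^*\rangle.$$

By Lemma 2, $d_j\to0$, and hence $x_n\to x^*$. The rates follow from (28), because $k_j$ is of order $2^j$. $\square$

## 4. Examples

In Examples 1–3, we take $h=0$ and $e_n=0$, and the mappings $V_t$ are positively homogeneous. Thus $x_n=\prod_{i<n}(1-\alpha_i)\,\hat x_n$, where $\hat x_{n+1}=V_{t_n}\hat x_n$ and $\hat x_0=x_0$. Under (i), the product decays more slowly than any geometric sequence. It therefore suffices to show that $\hat x_n$ grows geometrically from period to period.

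**Example 1.** Let $H_1=H_2=\mathbb C$, viewed as $\mathbb R^2$, and take $U=A=I$ and $Tx=(1-\gamma_2)x+\gamma_2e^{\mathrm i\vartheta}x$. With $\varepsilon=|1-e^{\mathrm i\vartheta}|^2$,

$$|V_tx|^2=\big(1-t(1-t)\varepsilon\big)|x|^2.$$

If a periodic schedule has $\sum t_i(1-t_i)<0$ over one period, the product of these factors exceeds $1$ for small $\varepsilon>0$. So the schedule fails. This proves the necessity of (27). It also applies to every periodic schedule with mean greater than $1$, by the Cauchy–Schwarz inequality.

**Example 2.** Let $H_1=\mathbb R^{K+2}$, with coordinates $x^{(0)},\dots,x^{(K+1)}$, and let $\mathbf e$ be the unit vector of coordinate $0$. Take $H_2=\mathbb R$, $Ax=x^{(0)}$ and $T=0$, so that $Bx=2x^{(0)}\mathbf e$. Define

$$(Jx)^{(i)}=\tfrac12\big(x^{(i)}+x^{(i+1)}\big),\qquad x^{(K+2)}:=0.$$

Let $r^{(0)}=0$ and $r^{(i)}=2^{-K}\binom K{i-1}$ for $i\ge1$. Then

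$$(J^Ky)^{(1)}=\langle r,y\rangle,\qquad\|r\|^2=4^{-K}\binom{2K}K\ge\frac1{2\sqrt K}.$$

Put $\varphi=r/\|r\|$, $D=\{x:\langle\mathbf e+\varphi,x\rangle\ge0\}$ and $U=JP_D$. As a product of two $1/2$-averaged mappings, $U$ is $2/3$-averaged [15]. Clearly $0\in S$.

Suppose that a period starts at $Jy$, where $y^{(i)}\ge0$ for $i\ge1$. Each step of size $1/2$ first sets coordinate $0$ to zero. The resulting vector is nonnegative, so it lies in $D$, and then $J$ is applied. After $K$ such steps, the coordinates $i\geq1$ are nonnegative and coordinate $0$ equals

$$\xi=\tfrac12(J^Ky)^{(1)}=\tfrac12\|r\|\langle\varphi,y\rangle.$$

Applying $I-\ell B$ gives a vector $w$ with $w^{(0)}=-(2\ell-1)\xi$ and $\langle\varphi,w\rangle\ge0$. The next period starts at $Jy'$, where

$$y'=P_Dw=w+\tfrac12\max\{0,-w^{(0)}-\langle\varphi,w\rangle\}\,(\mathbf e+\varphi).$$

The coordinates $i\geq1$ of $y'$ are again nonnegative, and

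$$\langle\varphi,y'\rangle\ge-\tfrac12w^{(0)}=\tfrac14(2\ell-1)\|r\|\,\langle\varphi,y\rangle.$$

For $\ell\ge4K^{1/4}$, the factor is at least $7/(4\sqrt2)>1$. Starting from $x_0=J\varphi$, the numbers $\xi$ grow geometrically. This proves Theorem 3(2).

**Example 3.** Let $C=H_1=H_2=\mathbb R^2$, $Q=\{0\}$ and $A=\operatorname{diag}(1,(K+1)^{-1/2})$. One period multiplies the second coordinate by

$$\Big(\frac K{K+1}\Big)^K\Big(1-\frac{2\ell}{K+1}\Big).$$

For $\ell\ge2(K+1)$, its modulus exceeds $3/e>1$. This proves Theorem 3(3).

**Example 4.** Bounded stepsizes cannot guarantee the rate in Theorem 4. Let $C=H_1=H_2=\ell^2$, $Q=\{0\}$ and $A=\operatorname{diag}(2^{-i/2})_{i\ge0}$. Take $e_n=0$ and $h\equiv x_0=(1/(i+1))_{i\ge0}$.

Suppose that $0\le t_n\le\bar t$ with $\bar t\geq1$. Whenever $2^{1-i}\bar t\le1$, induction gives

$$x_n^{(i)}\ge\frac{(1-2^{1-i}\bar t)^n}{i+1},$$

for any choice of $\{\alpha_n\}$. For the least $i$ with $2^i\ge4\bar tn$, the numerator is at least $1/2$. Hence, for some $c'>0$,

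$$\operatorname{dist}(Ax_n,Q)^2\ge\frac{c'}{n\log^2n},\quad\forall n\ge2.$$

**Example 5.** Under (iii), the stepsizes in Theorem 1 must be bounded. On $\mathbb R$, take $U=A=I$, $T=0$ and $h=0$, so that

$$x_{n+1}=(1-\alpha_n)\big((1-2t_n)x_n+e_n\big).$$

Suppose that $t_{n_k}\ge4^k$ with $n_{k+1}\ge n_k+2$. Let $e_{n_k-1}=\pm2^{-k}$, with the sign chosen so that $|x_{n_k}|\ge(1-\alpha_{n_k-1})2^{-k}$, and let all other errors vanish. The errors are summable, but $|x_{n_k+1}|\to\infty$.

## 5. Conclusions

The upper bound on the stepsizes in the viscosity algorithm of [5] need not hold at every iteration. Ordinary steps compensate for later long ones, and strong convergence and bounded perturbation resilience persist with no further condition on the viscosity parameters or the errors. After $K$ steps of normalized size $1/2$, the largest safe step has order $K^{1/4}$ for averaged mappings, $K^{1/2}$ when $U$ is a projection, and $K$ for the SFP.

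Only in the second case have we found the exact constant, and we have not characterized arbitrary schedules. Theorem 4 is restricted to the unperturbed SFP with viscosity steps between the blocks, and its rate concerns the best iterate. Inertial methods such as [20] attain faster residual rates, but they use a different iteration.
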